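# How Much Gradient Alignment Is Safe? Sharp Generalization Thresholds in Distributed and Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

GradAlign and FedGA imitate the implicit regularization of SGD by displacing each client before it computes its updates. We ask whether they also inherit SGD's guarantee against overfitting. For $\mu$-strongly convex, $L$-smooth losses, the answer changes at an explicit displacement size $\beta$. With $N$ examples, GradAlign has expected generalization gap $O(1/N)$ at all times if $\beta<4\sqrt{L\mu}/(L-\mu)^2$. Above this value its gap can stay bounded away from zero, however small the learning rate and however large $N$. We find the corresponding threshold of FedGA for every number of local steps. We then show that reusing a gradient that GradAlign already computes raises the threshold to $(\sqrt L-\sqrt\mu)^{-2}$. No linear scheme of zero-sum displacements that reproduces the regularizer on quadratics does better, whatever its number of communication rounds.

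## 1 Introduction

Let $f=\frac1n\sum_{i=1}^n f_i$ be an average of client or mini-batch objectives, and let

$$r(x)=\frac1{2n}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2 .$$

In expectation and to second order in the step size $\alpha$, an epoch of SGD agrees with gradient descent (GD) on $f+\frac\alpha2 r$ (Smith et al. 2021; Dandi, Barba and Jaggi 2022). Dandi et al. obtain this effect in parallel by moving client $i$ to $x+\beta(\nabla f_i(x)-\nabla f(x))$ before it takes its gradient steps. Their algorithms, GradAlign and FedGA, add the regularizer $\beta r$ to first order, with $\beta$ free to be tuned. The aim is to give large-batch training the generalization of SGD.

SGD has a second property that bears on this aim. On smooth strongly convex losses it is stable under the replacement of one example, so its generalization gap is $O(1/N)$ in every dimension and at every time. A Taylor expansion does not show whether this property survives. We therefore ask: **how much alignment can displacement produce before it starts to cause overfitting?**

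Our contributions are as follows.

1. We compute the exact worst-case Lipschitz constant of a FedGA round. When it is below one, FedGA converges with a constant $\beta$ and has gap $O(1/N)$.
2. When this constant exceeds one, FedGA can memorize its training set. Its gap reaches a positive constant after $O(\log N)$ rounds, in dimension $O(N)$, and stays there.
3. We propose Balanced GradAlign, which has the same cost and first-order regularizer as GradAlign. Its threshold is about $\sqrt{L/\mu}/4$ times larger on ill-conditioned problems.
4. We prove that this larger threshold is optimal among displacement schemes with arbitrarily many rounds.

## 2 Related Work

Dandi et al. (2022) prove that GradAlign decreases $f+\beta r$ for a sufficiently small $\beta$ that depends on the iterate. They report that a constant $\beta$ works in practice, and their evidence on generalization is experimental. Sun, Shen and Tao (2023) give stability upper bounds for a related displaced initialization. We know of no earlier generalization lower bound or sharp threshold for these methods.

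Our upper bounds use algorithmic stability (Bousquet and Elisseeff 2002; Hardt, Recht and Singer 2016). Attia and Koren (2021) show that Nesterov's method can be exponentially unstable on smooth convex losses. Instability alone does not imply a large gap, however. The closest overfitting result is by Schliserman, Vansover-Hager and Koren (2025), who prove that sharpness-aware methods can have constant population risk on smooth convex losses. Those methods use perturbations of a prescribed radius, so their updates are discontinuous. Here the losses are strongly convex, the update is Lipschitz, and the upper and lower thresholds coincide.

Our construction borrows two devices from lower bounds in stochastic convex optimization. One is a family of nearly orthogonal points at which only unseen examples incur a loss (Shalev-Shwartz et al. 2010; Feldman 2016). The other is storing the sample in the iterate (Schliserman, Sherman and Koren 2024).

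The source of the instability has a precedent in numerical analysis. Dahlquist and Jeltsch (1979) tie the contractivity of Runge–Kutta methods to positive stage weights. Sanz-Serna and Zygalakis (2020) use transverse gradient increments to show that the explicit midpoint rule can expand distances on convex gradient systems. Our balanced algorithm is to GradAlign what Heun's rule is to the midpoint rule. Making the stages of an irreducible method distinct is also a classical idea (Hundsdorfer and Spijker 1981). We represent operators by complex discs as in Ryu, Hannah and Yin (2022), and Lemma 1 is related to the composition rule for averaged operators (Ogura and Yamada 2002).

## 3 Setup

Fix $0<\mu<L$, a learning rate $0<\alpha\le 2/(L+\mu)$, and a displacement size $\beta>0$. Write

$$c=\frac{L+\mu}2,\qquad \delta=\frac{L-\mu}2,\qquad t=\beta\delta .$$

Let $\mathcal F$ be the class of $\mu$-strongly convex, $L$-smooth functions. Every $g\in\mathcal F$ satisfies the standard inequality

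$$\|\nabla g(x)-\nabla g(x')-c(x-x')\|\le\delta\|x-x'\|. \tag{1}$$

A *problem* consists of distributions $\mathcal D_1,\dots,\mathcal D_n$ and losses $\ell(\cdot;Z)\in\mathcal F$ with $\|\nabla\ell(x;Z)-\nabla\ell(x;Z')\|\le\zeta$ for all $x,Z,Z'$. Client $i$ draws $m$ examples from $\mathcal D_i$, and $f_i$ is its empirical risk. All $N=nm$ examples are independent, and the initial point $x_0$ does not depend on them. The population risk is $F=\mathbb Ef$, and $\operatorname{gap}(x)=F(x)-f(x)$.

A round of FedGA with $K$ full-batch local steps maps $x$ to $x^+$, where

$$x_i^{(0)}=x+\beta(\nabla f_i(x)-\nabla f(x)),\qquad x_i^{(k)}=x_i^{(k-1)}-\alpha\nabla f_i(x_i^{(k-1)}),\qquad x^+=\frac1n\sum_i x_i^{(K)} .$$

GradAlign is the case $K=1$. We write $x_T$ for the iterate after $T$ rounds. For comparison, GD and SGD satisfy $|\mathbb E\operatorname{gap}(x_T)|\le\zeta^2/(2\mu N)$ for all $T$ (Appendix A.2).

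**Definition.** An algorithm with fixed parameters *overfits* if there are constants $\varepsilon_0,C_0>0$ with the following property. For every $\zeta>0$, even $n$, and $m\ge1$, there is a problem with $C^\infty$ losses in dimension $72N+1$ such that:

- For every training sample, $x_0$ minimizes both $f$ and $F$.
- For every training sample and every $T\ge C_0\log N$,
$$\operatorname{gap}(x_T)\ge\varepsilon_0\zeta^2\qquad\text{and}\qquad F(x_T)-\min F\ge\varepsilon_0\zeta^2 .$$
- Run on the clients' population risks, the same algorithm satisfies $F(x_T)-\min F\le C_0\zeta^2/N$ for all $T$.

The last condition ensures that the error comes from the finite sample and is not just the bias of the regularizer.

## 4 Analysis and Proposed Algorithm

Put $a=1-\alpha c\ge0$ and $\rho=\alpha\delta$. By (1), a gradient step changes the difference $w$ between two points into a vector $w'$ with $\|w'-aw\|\le\rho\|w\|$. In the plane, this is multiplication by a complex number in a disc. With $\mathrm i$ the imaginary unit, define

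$$q_K=\max_{|z-a|\le\rho}\operatorname{Re}\big[(1-\mathrm it)z^K\big]. \tag{2}$$

The following lemma replaces $K$ steps by a single disc without losing anything in (2). All proofs are in the Appendix.

**Lemma 1.** *There are $a_K\ge0$ and $0\le\rho_K\le K\rho$ with $a_K+\rho_K\sqrt{1+t^2}=q_K$ such that, in any Euclidean space,*

$$\|w_k-aw_{k-1}\|\le\rho\|w_{k-1}\|\ \ (1\le k\le K)\quad\Longrightarrow\quad\|w_K-a_Kw_0\|\le\rho_K\|w_0\| .$$

*The maximum in (2) is attained at a point $z=a+\rho e^{\mathrm i\phi}$ with $0<K\arg z\le\arctan t$.*

### 4.1 Gradient Alignment over K Local Steps

**Theorem 1.** *The supremum, over all problems, of the Lipschitz constant of a FedGA round is $q_K$. On every problem,*

$$|\mathbb E\operatorname{gap}(x_T)|\le\frac{\alpha K(1+2t)\zeta^2}{2N}\sum_{k=0}^{T-1}q_K^k . \tag{3}$$

*If $q_K<1$, FedGA converges linearly to a unique fixed point, and its expected gap is $O(1/N)$ uniformly in $T$. If $q_K>1$, FedGA overfits.*

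By (3), a constant gap requires $\Omega(\log N)$ rounds, so the time in our lower bound is optimal.

As a function of $t$, the quantity $q_K$ is convex, even and unbounded, and it equals $(1-\alpha\mu)^K$ at $t=0$. It therefore crosses one at a single $\beta>0$. At $\alpha=2/(L+\mu)$, for example, the threshold is

$$\frac2{L-\mu}\sqrt{\Big(\frac{L+\mu}{L-\mu}\Big)^{2K}-1},$$

so local steps make larger displacements safe. For $K=1$ we have $q_1=1-\alpha c+\alpha\delta\sqrt{1+t^2}$, and the threshold does not depend on the learning rate.

**Corollary 1.** *Let*

$$\beta_{\rm GA}=\frac{4\sqrt{L\mu}}{(L-\mu)^2}.$$

*If $\beta<\beta_{\rm GA}$, GradAlign converges linearly and has expected gap $O(1/N)$. If $\beta>\beta_{\rm GA}$, it overfits, and there are two clients in $\mathbb R^5$ for which its iterates rotate around a circle forever.*

Thus every fixed $\beta>0$ is unsafe once $\mu$ is small enough. This includes the value $\beta=\alpha/2$ that imitates SGD. At $\alpha=2/(L+\mu)$, that choice overfits whenever $L/\mu\ge22$, while SGD with the same step size has gap $O(1/N)$.

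### 4.2 Gradient Alignment with Balanced Weights

GradAlign uses the gradients at $x$ to form the displacements, but gives them no weight in the update. We give them half the weight and double the displacement.

> **Algorithm 1: Balanced GradAlign.** Repeat:
> 1. Compute $g_i=\nabla f_i(x)$ in parallel, and their average $\bar g$.
> 2. Compute $g_i'=\nabla f_i\big(x+2\beta(g_i-\bar g)\big)$ in parallel, and their average $\bar g'$.
> 3. Set $x\leftarrow x-\frac\alpha2(\bar g+\bar g')$.

The numbers of gradient evaluations and messages are unchanged. Like GradAlign, this update is $x-\alpha\nabla(f+\beta r)(x)+O(\alpha\beta^2)$ when the Hessians are Lipschitz, and the remainder vanishes on quadratics. Define

$$q_*=\begin{cases}1-\alpha\mu,&t\le\frac12,\\[2pt] 1-\alpha c+\alpha\delta\big(t+\frac1{4t}\big),&t\ge\frac12,\end{cases}\qquad\qquad\beta_*=\frac1{(\sqrt L-\sqrt\mu)^2}.$$

**Theorem 2.** *A round of Balanced GradAlign is $q_*$-Lipschitz, and (3) holds with $K=1$ and $q_*$ in place of $q_K$. Moreover, $q_*<1$ if and only if $\beta<\beta_*$.*

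For $\beta\le1/(L-\mu)$, the algorithm has the contraction rate of GD and expected gap at most $\zeta^2/(\mu N)$. This range contains the SGD value $\beta=\alpha/2$ for every admissible $\alpha$.

### 4.3 Gradient Alignment with More Rounds

More communication could be spent on a more elaborate approximation of $\nabla r$. A *displacement scheme* with $s$ stages has fixed real coefficients $A_{jk},C_{jk}$, which vanish for $k\ge j$, and weights $b_j$. It computes

$$y_{ij}=x+\sum_{k<j}\big[A_{jk}(g_{ik}-\bar g_k)+C_{jk}\bar g_k\big],\qquad g_{ij}=\nabla f_i(y_{ij}),\qquad x^+=x-\alpha\sum_{j=1}^s b_j\bar g_j, \tag{4}$$

where bars denote averages over clients.

The scheme is *exact* if $x^+=x-\alpha\nabla(f+\beta r)(x)$ whenever the $f_i\in\mathcal F$ are quadratic. It is *separated* if the rows of $A$ are distinct and $b_s\ne0$. GradAlign and Algorithm 1 have both properties.

The case $C=0$ describes schemes whose displacements sum to zero over the clients. Every exact scheme of this kind is equivalent to a separated one: repeatedly merge stages with equal rows, which query equal points, and delete the last stage if its weight is zero.

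**Theorem 3.** *Every exact separated scheme has worst-case Lipschitz constant at least $q_*$, and overfits if $\beta>\beta_*$.*

Algorithm 1 is therefore optimal in this class, in both its contraction rate and its threshold. The lower bounds in Theorems 1 and 3 follow from one criterion.

**Lemma 2.** *Take a separated scheme with $s\ge2$, and complex numbers $\Lambda_1,\dots,\Lambda_s$ with $|\Lambda_j-c|<\delta$. Define*

$$p_j=1+\sum_{k<j}\big[\mathrm iA_{jk}\operatorname{Im}(\Lambda_kp_k)+C_{jk}\operatorname{Re}(\Lambda_kp_k)\big],\qquad M=1-\alpha\sum_jb_j\operatorname{Re}(\Lambda_jp_j). \tag{5}$$

*The worst-case Lipschitz constant of the scheme is at least $|M|$. If $M=1$ and $\operatorname{Re}p_s\ne0$, the scheme overfits.*

Recursion (5) is a formal run of (4) on two clients with complex conjugate curvatures. Real Hessians have real eigenvalues, but heterogeneity sends different stages to different regions, and there a convex loss can imitate these curvatures. When $M=1$, the restoring force of strong convexity cancels on a whole subspace. A small perturbation then makes the scheme perform gradient descent on a nonconvex function of our choice.

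## 5 Future Work

Our lower bounds use heterogeneous clients, and the threshold may be larger when all clients share one distribution. It would also be useful to know whether client memory or adaptive displacements can improve on $\beta_*$, and whether Algorithm 1 makes $\beta$ easier to tune in neural network training.

## A Appendix

### A.1 Composing Local Steps: Proof of Lemma 1

Let $\Theta=\arctan t\in(0,\pi/2)$. If $a=0$, take $a_K=0$, $\rho_K=\rho^K$ and $\phi=\Theta/K$.

Suppose $a>0$. For $\phi\in(0,\Theta]$, write $z=a+\rho e^{\mathrm i\phi}=|z|e^{\mathrm i\vartheta}$. Then $0<\vartheta<\phi$ and $|z|<1$. By continuity we can choose $\phi$ so that $\phi+(K-1)\vartheta=\Theta$. Put $\psi=\phi-\vartheta$, so that $\psi+K\vartheta=\Theta$. The law of sines gives

$$a=|z|\frac{\sin\psi}{\sin\phi},\qquad\rho=|z|\frac{\sin\vartheta}{\sin\phi}.$$

For $0<\gamma\le K\vartheta$, define

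$$S_\gamma(x,y)=\cot\gamma\,(\|x\|^2+\|y\|^2)-\frac{2\langle x,y\rangle}{\sin\gamma}+\cot\psi\,(\|y\|^2-\|x\|^2).$$

Expanding the squares verifies the identities

$$S_\gamma(x,y)=\frac{\|\sin(\psi+\gamma)\,y-\sin\psi\;x\|^2-\sin^2\gamma\,\|x\|^2}{\sin\psi\,\sin\gamma\,\sin(\psi+\gamma)}, \tag{6}$$

$$S_\gamma(x,y)+S_{\gamma'}(y,w)-S_{\gamma+\gamma'}(x,w)=\frac{\|\sin(\gamma+\gamma')\,y-\sin\gamma'\;x-\sin\gamma\;w\|^2}{\sin\gamma\,\sin\gamma'\,\sin(\gamma+\gamma')}\ge0. \tag{7}$$

Let $\tilde w_k=w_k/|z|^k$. By (6), the hypothesis says that $S_\vartheta(\tilde w_{k-1},\tilde w_k)\le0$ for each $k$. By (7), $S_{K\vartheta}(\tilde w_0,\tilde w_K)\le0$. Applying (6) again gives the required implication with

$$a_K=|z|^K\frac{\sin\psi}{\sin\Theta},\qquad\rho_K=|z|^K\frac{\sin K\vartheta}{\sin\Theta}\le\frac{K|z|\sin\vartheta}{\sin\phi}=K\rho .$$

Since $1-\mathrm it=e^{-\mathrm i\Theta}/\cos\Theta$ and $K\vartheta=\Theta-\psi$,

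$$a_K+\rho_K\sqrt{1+t^2}=|z|^K\frac{\cos\psi}{\cos\Theta}=\operatorname{Re}[(1-\mathrm it)z^K].$$

For any other $z'$ in the disc, apply the implication to $w_k=(z')^k$. This gives $\operatorname{Re}[(1-\mathrm it)(z')^K]\le a_K+\rho_K\sqrt{1+t^2}$, so $z$ attains the maximum in (2). ∎

### A.2 Stability Bounds

**From stability to the gap.** Suppose that a round is $q$-Lipschitz, and that replacing one example changes its output by at most $\Delta$ at every input. Replace an example $Z$ by an independent copy $Z'$, and let $x_T'$ be the resulting iterate. By induction, $\|x_T-x_T'\|\le\Delta\sum_{k<T}q^k$.

The function $g=\ell(\cdot;Z')-\ell(\cdot;Z)$ is $\zeta$-Lipschitz. Exchanging $Z$ and $Z'$ shows that $\mathbb Eg(x_T)=\frac12\mathbb E[g(x_T)-g(x_T')]$. The expected gap is the average of $\mathbb Eg(x_T)$ over the $N$ examples, so

$$|\mathbb E\operatorname{gap}(x_T)|\le\frac{\zeta\Delta}2\sum_{k<T}q^k. \tag{8}$$

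This is the argument of Hardt et al. (2016). For GD it applies with $q=1-\alpha\mu$ and $\Delta=\alpha\zeta/N$. For SGD with uniformly sampled batches, the same $q$ applies and the same $\Delta$ holds in expectation, which suffices.

**Upper bounds in Theorem 1.** Let $u=x-x'$. By (1), $\nabla f_i(x)-\nabla f_i(x')=cu+\delta\xi_i$ with $\|\xi_i\|\le\|u\|$. The two starting points of client $i$ differ by $w_i=u+t(\xi_i-\bar\xi)$. These vectors have mean $u$, and

$$\frac1n\sum_i\|w_i\|^2\le\|u\|^2+t^2\big(\|u\|^2-\|\bar\xi\|^2\big). \tag{9}$$

By Lemma 1, the outputs differ by at most

$$a_K\|u\|+\frac{\rho_K}n\sum_i\|w_i\|\le\big(a_K+\rho_K\sqrt{1+t^2}\big)\|u\|=q_K\|u\| .$$

If $q_K<1$, convergence follows from the contraction principle.

Now replace one example. One client's gradient changes by at most $\zeta/m$ everywhere. The changes in the starting points have mean zero and mean norm at most $2\beta\zeta/N$. With the old local objectives, Lemma 1 bounds their effect on the output by $2\rho_K\beta\zeta/N\le2\alpha Kt\zeta/N$. Local steps are nonexpansive, so changing the affected client's objective adds at most $\alpha K\zeta/N$. Thus $\Delta=\alpha K(1+2t)\zeta/N$, and (8) gives (3). ∎

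**Proof of Theorem 2.** Keep the notation above and put $\sigma=\|\bar\xi\|/\|u\|\in[0,1]$. By (1), and by (9) with $2t$ in place of $t$, the outputs differ by at most $\|u\|$ times

$$1-\alpha c+\frac{\alpha\delta}2\Big(\sigma+\sqrt{1+4t^2(1-\sigma^2)}\Big).$$

The Cauchy–Schwarz inequality gives

$$\frac1{2t}\cdot2t\sigma+\sqrt{1+4t^2-4t^2\sigma^2}\le\sqrt{1+\frac1{4t^2}}\,\sqrt{1+4t^2}=2\Big(t+\frac1{4t}\Big).$$

This proves the Lipschitz bound for $t\ge\frac12$. The left side is nondecreasing in $t$, so it is at most $2$ for $t\le\frac12$.

Replacing one example changes $\bar g$ by at most $\zeta/N$. It changes the displacements by vectors of mean zero and mean norm at most $4\beta\zeta/N$. By (1), it therefore changes $\bar g'$ by at most $(1+4t)\zeta/N$. Hence $\Delta=\alpha(1+2t)\zeta/N$, and (8) applies.

Finally, the root $t>\frac12$ of $t+1/(4t)=c/\delta$ is $(c+\sqrt{L\mu})/(2\delta)$. Dividing by $\delta$ gives $\beta_*$. ∎

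### A.3 The Overfitting Construction: Proof of Lemma 2

Constants may depend on $\mu,L,\alpha$, the scheme and the $\Lambda_j$, but never on $n$ or $m$. Call a function *tame* if it is $C^\infty$ and its derivatives of orders $0$ to $3$ are bounded in operator norm by such a constant. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac13,\infty)$.

**Step 1: a nonconvex problem that GD memorizes.** Each example carries a label $l$, uniform on $\{1,\dots,2N\}$. Let $\mathcal H\subset\mathbb R^{2N}$ be the set of probability vectors with entries in $\frac1N\mathbb Z$. It contains the histogram $\hat H$ of the $N$ training labels, and $|\mathcal H|=\binom{3N-1}{N}\le8^N$.

Choose unit vectors $v_H\in\mathbb R^{34N}$, for $H\in\mathcal H$, with pairwise inner products at most $\frac12$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $64^Ne^{-34N/8}<1$.

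For $u=(u_1,u_2)\in\mathbb R^{2N}\times\mathbb R^{34N}$, and with $e_l$ the $l$-th basis vector, define

$$\Psi_l(u)=\chi\Big(\frac{\|u\|}8\Big)\bigg[\frac{\|u_1\|^2}2-\langle e_l,u_1\rangle+\frac{\|u_2\|^4}4-\frac{\|u_2\|^2}2-\frac1{N^3}\sum_{H\in\mathcal H}\chi\big(N\|u_1-H\|\big)\langle v_H,u_2\rangle\bigg],$$

$$\Gamma_l(u)=\sum_{H:\,H_l=0}\chi\big(\|u_2-v_H\|\big).$$

In each sum the terms have disjoint supports, so both functions are tame.

Let $\bar\Psi$ be the average of $\Psi_l$ over the training labels. Run GD on $\bar\Psi$ from $0$ with a constant step $\eta\le1/(4+5\|\chi'\|_\infty)$. We claim that the iterates stay in

$$\mathcal U=\big\{\big((1-\tau)\hat H,\ \varrho\,v_{\hat H}\big):0\le\tau\le1,\ 0\le\varrho\le\tfrac54\big\}.$$

On $\mathcal U$ we have $\|u\|<2$, so the outer cutoff is locally $1$. Every $H\ne\hat H$ exceeds $\hat H$ by at least $1/N$ in some coordinate, so only the term $H=\hat H$ of $\bar\Psi$ is active. One step therefore gives

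$$\tau^+=\big(1-\eta(1+\epsilon)\big)\tau,\qquad\varrho^+=\varrho+\eta\big(\varrho-\varrho^3+N^{-3}\chi(N\tau\|\hat H\|)\big).$$

Here $\epsilon$ depends on the point, and $0\le\epsilon\le5\|\chi'\|_\infty$ because $\chi'\le0$ and the $\chi'$ term vanishes when $\|u_1-\hat H\|\le1/(4N)$. Thus $0\le\tau^+\le(1-\eta)\tau$.

The map $\varrho\mapsto\varrho+\eta(\varrho-\varrho^3)$ is increasing on $[0,\frac54]$, and $N^{-3}\le\frac18$. Checking endpoints shows that both $[0,\frac54]$ and $[\frac34,\frac54]$ are invariant for $\varrho$. This proves the claim.

After $\lceil\eta^{-1}\log(4N)\rceil$ steps we have $\tau\le1/(4N)$, and one step later $\varrho\ge\eta N^{-3}$. While $\varrho\le\frac34$, each step multiplies it by at least $1+7\eta/16$. Hence $|\varrho-1|\le\frac14$ from time $O(\log N)$ onward.

On $\mathcal U$, the point $u_2$ is at distance at least $\sqrt3/2$ from every $v_H$ with $H\ne\hat H$. Consequently:

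- **(a)** If $l$ is a training label, then $\Gamma_l$ vanishes near $\mathcal U$.
- **(b)** If $l$ is unseen, then $\Gamma_l=1$ at every iterate from time $O(\log N)$ onward.

For the population run, $\bar\Psi$ is the average over all labels. Then $u_1$ stays on the segment from $0$ to the uniform probability vector. This segment is at distance at least $1/(2N)$ from $\mathcal H$, so no term of the sum is active. Consequently:

- **(c)** In the population run, $u_2=0$ and $\|u\|^2\le1/(2N)$ at all times, and every $\Gamma_l$ vanishes near the iterates.

**Step 2: separating the stages.** We construct a smooth $\Phi:\mathbb R\to\mathbb R$, with $|\Phi''-c|\le\delta/2$ and with $\Phi'(\omega)=1+c\omega$ outside a compact set, such that the numbers

$$\omega_j=\sum_{k<j}A_{jk}\Phi'(\omega_k),\qquad1\le j\le s, \tag{10}$$

are distinct.

Replace $\Phi'$ in (10) by a polynomial $G$ of degree at most $s$. Each $\omega_j$ is then a polynomial in the coefficients of $G$. Since the rows of $A$ are distinct, some $y\in\mathbb R^s$ makes the entries of $Ay$ distinct. Interpolating $G((Ay)_j)=y_j$ gives $\omega_j=(Ay)_j$ by induction. So no difference $\omega_j-\omega_k$ with $j\ne k$ is the zero polynomial, and the $G$ that give distinct values are dense.

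Take such a $G$ close to $G_0(\omega)=1+c\omega$, and set $\Phi'=G_0+\chi_0(G-G_0)$. Here $\chi_0$ is a fixed smooth, compactly supported function that equals $1$ near the points (10) generated by $G_0$. If $G$ is close enough to $G_0$, then $\Phi$ has the required properties.

Note that $\omega_1=0$. Choose smooth bumps $0\le\chi_j\le1$ with disjoint compact supports, such that $\chi_j=1$ near $\omega_j$.

**Step 3: imitating complex curvature.** Regard $\mathbb C^{36N}$ as a real Euclidean space, and write gradients as complex vectors. Let $B$ be a tame radial function on $\mathbb R^{36N}$ with $\|\nabla^2B\|\le1$ that equals $\frac12\|\cdot\|^2$ on the ball of radius $2\max_j|p_j|$. To obtain one, give its radial profile a smooth, compactly supported second derivative that takes values in $[-1,1]$, equals $1$ up to that radius, and has integral zero.

Put $\nu_j=(\Lambda_j-c)p_j/\overline{p_j}$, or $\nu_j=0$ if $p_j=0$. Write $\nu_j=|\nu_j|e^{2\mathrm i\gamma_j}$ and define

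$$Q_j(w)=|\nu_j|\Big[B\big(\operatorname{Re}(e^{-\mathrm i\gamma_j}w)\big)-B\big(\operatorname{Im}(e^{-\mathrm i\gamma_j}w)\big)\Big].$$

Then $Q_j$ is tame and $\|\nabla^2Q_j\|\le|\nu_j|<\delta$. Also $\nabla Q_j(w)=\nu_j\overline w$ for $\|w\|\le2\max_k|p_k|$. In particular,

$$cw+\nabla Q_j(w)=\Lambda_jw\qquad\text{at }w=p_ju,\text{ for real }u\text{ with }\|u\|<2. \tag{11}$$

**Step 4: the losses.** Let $p=\operatorname{Re}p_s\ne0$, and set

$$h_{j,l}(w)=Q_j(w)+\mathbf 1_{j=1}\,\eta\,\Gamma_l(\operatorname{Re}w)+\mathbf 1_{j=s}\,\frac{\eta p}{\alpha b_s}\Psi_l\Big(\frac{\operatorname{Re}w}p\Big).$$

Fix a constant $\eta>0$, small enough for Step 1 and small enough that $\|\nabla^2h_{j,l}\|\le\delta'$ for some constant $\delta'<\delta$.

An example is a sign together with a label. Half of the clients always draw the sign $+$, and the others always draw $-$. For $x=(\omega,w)\in\mathbb R\times\mathbb C^{36N}$, define

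$$\ell(\omega,w;+,l)=R^2\Phi(\omega/R)+\frac c2\|w\|^2+\sum_{j=1}^s\chi_j(\omega/R)\,h_{j,l}(w),\qquad\ell(\omega,w;-,l)=\ell(-\omega,\overline w;+,l).$$

The matrix $\nabla^2\ell-cI$ is the sum of two terms. The first is block diagonal, with norm at most $\max(\delta/2,\delta')$. The second contains the derivatives of the $\chi_j$ and has norm $O(1/R)$, because the $h_{j,l}$ are tame. A large constant $R$ therefore puts every loss in $\mathcal F$.

The vector $\nabla\ell(x;Z)-cx$ is bounded by a constant, so gradient differences between examples are bounded by a constant $\zeta_0$. The third derivatives are also bounded by a constant. Finally, $\nabla\ell(0;\pm,l)=(\pm R\Phi'(0),0)$, so $x_0=0$ minimizes both $f$ and $F$.

**Step 5: the trajectory.** Let $x=(0,u)$ with $u\in\mathcal U$. We show by induction on $j$ that clients of sign $+$ query $(R\omega_j,p_ju)$, and that clients of sign $-$ query $(-R\omega_j,\overline{p_j}u)$.

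This holds for $j=1$. If it holds at a stage $j<s$, then (11) and (a) show that the respective gradients are

$$\big(R\Phi'(\omega_j),\ \Lambda_jp_ju\big)\qquad\text{and}\qquad\big(-R\Phi'(\omega_j),\ \overline{\Lambda_jp_j}\,u\big).$$

Their mean is $(0,\operatorname{Re}(\Lambda_jp_j)u)$, and their deviations from the mean are $\pm(R\Phi'(\omega_j),\,\mathrm i\operatorname{Im}(\Lambda_jp_j)u)$. Equations (4), (5) and (10) now give the claim at the next stage.

At stage $s$, an example with label $l$ contributes the additional real gradient $\frac\eta{\alpha b_s}\nabla\Psi_l(u)$. Hence

$$x^+=\big(0,\ Mu-\eta\nabla\bar\Psi(u)\big). \tag{12}$$

When $M=1$, the scheme follows exactly the trajectory of Step 1.

At $(0,u)$, the loss depends on the example only through $\eta\Gamma_l(u)$. At least half of the labels are unseen. By (a), (b) and strong convexity, from time $O(\log N)$ onward,

$$\operatorname{gap}(x_T)\ge\frac\eta2,\qquad F(x_T)-\min F\ge\frac\mu2\Big(\frac34\Big)^2 .$$

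By (c), the calculation leading to (12) also applies to the population run, whose excess risk is at most $L/(4N)$.

Replacing $\ell(x;Z)$ by $(\zeta/\zeta_0)^2\ell(\zeta_0x/\zeta;Z)$ preserves $\mathcal F$ and rescales the trajectory by $\zeta/\zeta_0$. This gives the result for every $\zeta$.

For the Lipschitz statement, take $h_{j,l}=Q_j$. No condition on $M$ or $p_s$ is then needed, and Step 5 gives $(0,u)\mapsto(0,Mu)$ for all real $u$ with $\|u\|<2$. ∎

### A.4 Main Lower Bounds

**Lower bounds in Theorem 1.** FedGA has the form (4) with $s=K+1$ and $b=(0,1,\dots,1)$. For $j\ge2$ its coefficients are $A_{j1}=\beta$, $C_{j1}=0$, and $A_{jk}=C_{jk}=-\alpha$ for $2\le k<j$. This scheme is separated.

Take the maximizer $z=a+\rho e^{\mathrm i\phi}$ from Lemma 1. For $\tau\in[0,1]$, set

$$\Lambda_1=c-\mathrm i\tau\delta,\qquad\Lambda_j=c-\tau\delta e^{\mathrm i\phi}\ \ (j\ge2),\qquad z_\tau=(1-\tau)a+\tau z .$$

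These $\Lambda_j$ are admissible in Lemma 2 for $\tau<1$, and (5) gives

$$p_s=(1-\mathrm i\tau t)z_\tau^{K-1},\qquad M(\tau)=\operatorname{Re}\big[(1-\mathrm i\tau t)z_\tau^K\big].$$

Letting $\tau\to1$ shows that the worst-case Lipschitz constant is at least $M(1)=q_K$.

Suppose $q_K>1$. Since $M(0)=a^K<1$, some $\tau\in(0,1)$ has $M(\tau)=1$. At this $\tau$ we have $z_\tau\ne0$ and $0\le\arg z_\tau\le\arg z$. Thus $|\arg p_s|\le\arctan t<\pi/2$, so $\operatorname{Re}p_s>0$. By Lemma 2, FedGA overfits. ∎

**Proof of Corollary 1.** We have $q_1<1$ exactly when $\delta^2(1+t^2)<c^2$, that is, when $\beta<\sqrt{L\mu}/\delta^2=\beta_{\rm GA}$. Likewise $q_1>1$ exactly when $\beta>\beta_{\rm GA}$. It remains to construct the rotation.

Use the preceding proof with $K=1$, and fix $\tau_0<1$ with $M(\tau_0)>1$. For $\tau\le\tau_0$, carry out Steps 2 to 5 on $\mathbb R\times\mathbb C^2$, without labels, using $h_1=Q_1$ and $h_2=Q_2+\eta X$. Here $X$ is a fixed tame function that equals $\langle J\operatorname{Re}w,\operatorname{Im}w\rangle$ for $\|w\|\le2\sqrt{1+t^2}$, and $J$ is the quarter turn of $\mathbb R^2$. Choose $\eta>0$ with $\tau_0\delta+\eta\sup\|\nabla^2X\|<\delta$.

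At $w=(1-\mathrm i\tau t)u$, the real part of $\nabla X$ is $\tau tJu$. The imaginary parts cancel between the two clients. So for $\|u\|<2$, a round maps $(0,u)$ to

$$\big(0,\ (M(\tau)I-\alpha\eta\tau tJ)u\big).$$

By continuity, some $\tau\in(0,\tau_0)$ satisfies $M(\tau)^2+(\alpha\eta\tau t)^2=1$. The map is then a nontrivial rotation. ∎

**Proof of Theorem 3.** Run the scheme from $x=1$ on the two scalar objectives $f_\pm(x)=\frac12(\lambda\pm\nu)x^2$, for which $r(x)=\frac12\nu^2x^2$. The output is a polynomial in $(\lambda,\nu)$. By exactness it equals $1-\alpha(\lambda+\beta\nu^2)$ on an open subset of $\mathbb R^2$, and hence for all complex $\lambda,\nu$. In particular $s\ge2$, since one stage cannot produce the term $\nu^2$.

Now take $\lambda,\nu$ real and substitute $\mathrm i\nu$ for $\nu$. The two clients' values become complex conjugates, and the run becomes (5) with every $\Lambda_j=\lambda+\mathrm i\nu$. Thus

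$$M=1-\alpha(\lambda-\beta\nu^2).$$

The supremum of $M$ over the disc $|\lambda+\mathrm i\nu-c|<\delta$ is

$$1-\alpha c+\alpha\delta\max_\phi\big(\cos\phi+t\sin^2\phi\big)=q_* .$$

Lemma 2 now gives the Lipschitz claim.

We have $M=1$ on the parabola $\lambda=\beta\nu^2$. The open disc is given by $\nu^2<(\lambda-\mu)(L-\lambda)$, and at $\lambda=\sqrt{L\mu}$ the right side equals $\lambda/\beta_*$. If $\beta>\beta_*$, an open arc of the parabola therefore lies in the disc. Along the parabola, $\operatorname{Re}p_s$ is a polynomial in $\nu$ that equals $1$ at $\nu=0$, so it is nonzero somewhere on this arc. By Lemma 2, the scheme overfits. ∎

### A.5 Limitations

The lower bounds are worst-case statements for full-batch gradients and an even number of heterogeneous clients. The hard problem depends on $N$, and the constant $\varepsilon_0$ may be very small near a threshold. These results do not contradict the empirical gains reported by Dandi et al. (2022). Theorem 3 covers exact separated schemes of the form (4), and does not address algorithms with memory or adaptive coefficients. Exactly at the thresholds, our bounds give a gap of $O(T/N)$, and we do not determine the long-time behavior.
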